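# Sharp limits on reversion to the prior in wide Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any *fixed finite* set of weights of a Bayesian neural network (BNN) is known to revert to its prior as the layers grow wide, although the network as a whole fits the data. We determine how far the set can be enlarged. For regression with a fully connected tanh or erf network, a marginal reverts to the prior *if and only if* it contains a vanishing fraction $\pi$ of the paths from the inputs and biases to the output. At width $n$, its KL divergence from the prior is $O(\pi+1/n)$, and it is $\Omega(\pi)$ for almost all targets. Choosing the weights *adaptively* can gain a factor $\log^L(1/\pi)$ at depth $L$, and never gains more than a power of this logarithm. In particular, with at least two hidden layers and no biases, no algorithm that reads $o(n^2)$ weights can tell a posterior sample from a prior sample.

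## 1. Introduction

Consider a fully connected network with $L\ge1$ hidden layers and widths $d^0=d$, $d^1=\dots=d^L=n$, $d^{L+1}=1$. Its layers compute

$$f_i^l(x)=\frac{\sigma_w}{\sqrt{d^{l-1}}}\sum_j W^l_{ij}\,g_j^{l-1}(x)+\sigma_b b_i^l,\qquad g^l=\phi(f^l),\qquad g^0(x)=x,$$

and its output is $f=f^{L+1}$. Under the prior $P_\theta$, all weights and biases are independent $\mathcal N(0,1)$. We take $\sigma_w>0$, and delete the biases if $\sigma_b=0$.

Fix a dataset $D$ with inputs $\mathcal X=(x_1,\dots,x_m)$, targets $y$, and likelihood $\ell(f(\mathcal X))$. The posterior $P_{\theta|D}$ has density

$$\rho(\theta)=\ell(f(\mathcal X))/Z_n,\qquad Z_n=\mathbb E\,\ell(f(\mathcal X)),$$

with respect to the prior. For a set $J$ of parameters, we measure how much the marginal $\theta^J$ has learnt by

$$\mathcal I_n(J)=\mathrm{KL}\big(P_{\theta^J|D}\,\|\,P_{\theta^J}\big).$$

This quantity is the same under the standard and NTK parametrisations. Our question is when it tends to zero, and how fast.

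Throughout, $\mathbb E$, $\Pr$ and $\|\cdot\|_q$ refer to the prior. Constants $c,C>0$ may depend on $L,d,\sigma_w,\sigma_b,\phi,\ell$ and $D$, but never on $n$ or $J$. All bounds hold for $n$ above a threshold with the same dependence.

## 2. Large width behaviour of finite marginals

As $n\to\infty$, the values of a layer-$l$ neuron on $\mathcal X$ converge in law to a vector $F^l\sim\mathcal N(0,K^l)$ (Neal, 1996; Matthews et al., 2018; Lee et al., 2018). We write $K=K^{L+1}$ and $Z=\mathbb E\,\ell(F^{L+1})$. Hron et al. (2020) showed that the function space posterior converges as well. Their Proposition 2 gives the opposite picture for the parameters: if $J$ is fixed, finite, and omits the output bias, the posterior of $\theta^J$ converges weakly to its *prior*. They stress that this says little about networks of finite width.

The strongest extension we know is due to Hron et al. (2022, section 2). For a Gaussian likelihood, their results imply that all parameters below the readout jointly revert to the prior, while the full parameter vector does not. This leaves undecided the sets that mix growing numbers of readout and hidden weights. Kobialka et al. (2026) study prior-like marginals through experiments and a local analysis near minimum norm solutions. None of these works characterises the marginals that revert, or allows $J$ to depend on the sample.

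## 3. Large width behaviour of growing marginals

We first compute the limit of $\mathcal I_n(J)$ for every $J$ at once (all proofs are in Appendix B).

**Assumption 1.** *The nonlinearity $\phi$ is Lipschitz, $\ell$ is continuous and bounded, and $Z>0$.*

The limit is given by the usual kernel recursion, run separately for each neuron and restricted to $J$. For the $k$-th input unit $v$, let $M_v(x,x')=x_kx'_k$ for $x,x'\in\mathcal X$. For a neuron $u$ in layer $l$, define the $m\times m$ matrices

$$Q_u=\sigma_b^2\,\mathbb 1\{b_u\in J\}\,\mathbf 1\mathbf 1^\top+\frac{\sigma_w^2}{d^{l-1}}\sum_{v:\,W_{uv}\in J}M_v,\qquad M_u=\mathbb E\big[\psi\psi^\top\big].\tag{1}$$

Here $\psi=\mathbb E[\phi(G+G')\mid G]$, with independent $G\sim\mathcal N(0,Q_u)$ and $G'\sim\mathcal N(0,K^l-Q_u)$. Jensen's inequality and induction give $0\preceq Q_u\preceq K^l$, so this is well defined. Let $K_J$ be the matrix $Q_u$ at the output.

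**Proposition 1.** *Let $\mathcal I_\star(Q)$ be the KL divergence of the posterior of $G$ from its prior, in the model with independent $G\sim\mathcal N(0,Q)$, $G'\sim\mathcal N(0,K-Q)$ and likelihood $\ell(G+G')$. Under Assumption 1,*

$$\max_J\,\big|\mathcal I_n(J)-\mathcal I_\star(K_J)\big|\to0 .$$

For the Gaussian likelihood $\ell(z)=\exp(-|y-z|^2/2\sigma^2)$, put $A=K+\sigma^2I_m$ and $B=A^{-1/2}K_JA^{-1/2}$. Gaussian conditioning then gives

$$\mathcal I_\star(K_J)=\tfrac12\big[y^\top A^{-1}K_JA^{-1}y-\operatorname{Tr}B-\log\det(I_m-B)\big].\tag{2}$$

Whether $K_J$ vanishes is a combinatorial matter. View the weight $W_{uv}$ as an edge from its *tail* $v$ to its *head* $u$. The bias $b_u$ has head $u$ and no tail. A *path* starts with a first-layer weight or with any bias, and continues along consecutive weights to the output. Let $\omega(S)$ count the hidden neurons that are heads or tails of elements of $S$, and define

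$$\pi(J)=\sum_{\text{paths }p\subseteq J}n^{-\omega(p)} .$$

This is the fraction of paths lying wholly in $J$, summed over the $d$ input coordinates and the layers of biases. Let $\pi^{\rm top}(J)$ be the fraction of readout weights in $J$, plus one if $J$ contains the output bias. The next assumption is used for lower bounds.

**Assumption 2.** *The likelihood is Gaussian with $\sigma>0$, $\phi$ is odd and strictly increasing, and no input coordinate vanishes on all of $\mathcal X$.*

**Corollary 1.** *Let Assumption 1 hold, and let $J_n$ be any sequence of parameter sets.*

*(i) If $\phi$ is odd, then $\pi(J_n)\to0$ implies $\mathcal I_n(J_n)\to0$. The converse holds under Assumption 2.*

*(ii) For any $\phi$, $\pi^{\rm top}(J_n)\to0$ implies $\mathcal I_n(J_n)\to0$. The converse holds if the likelihood is Gaussian and $\mathbb E\,\phi(F^L)\ne0$.*

Part (ii) settles nonlinearities such as ReLU, for which only the top layer matters. From now on we study odd $\phi$, where every layer matters. Oddness also underlies the reversion of mean-field variational posteriors found by Coker et al. (2022). To obtain rates we add smoothness.

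**Assumption 3.** *The nonlinearity $\phi$ is odd, and for every $r\ge1$, all derivatives of $\phi$ and $\ell$ of order $r$ exist and are bounded by $(2r)^{Cr}$.*

By Cauchy's estimates, this holds for tanh, erf and the identity, with Gaussian or logistic likelihoods.

**Proposition 2.** *Under Assumptions 1 and 3, every $J$ satisfies*

$$\mathcal I_n(J)\le C\big(\pi(J)+1/n\big).$$

*If Assumption 2 also holds, then for Lebesgue almost every $y$, every $J$ satisfies*

$$\mathcal I_n(J)\ge c\,\pi(J),$$

*and the set of readout weights, which has $\pi=0$, has $\mathcal I_n\ge c/n$.*

The size of $J$ is therefore a poor guide. Without biases, *any* $L$ of the $L+1$ weight matrices are jointly within $C/n$ of the prior. With biases, the $n$ readout weights and the $n$ biases of the last hidden layer together stay a constant distance from it.

The criterion also says which parameters need inference at all. Suppose we freeze $\theta^J$ at a prior draw, and sample the other parameters from their exact conditional posterior. By the chain rule, the KL divergence of $P_{\theta|D}$ from the resulting law is $\mathcal I_n(J)$. Under Assumptions 1 and 2, this scheme is thus asymptotically exact if and only if *the unfrozen parameters cut almost all paths*.

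Any one weight matrix together with the biases is such a cut. At least $(1-o(1))n$ parameters are necessary, since a weight lies on at most a $1/n$ fraction of the paths from any input. The subnetwork methods of Daxberger et al. (2021) and Sharma et al. (2023) are related, but they use trained values for the frozen parameters.

## 4. Adaptively chosen marginals

A fixed marginal might look like the prior only because we look in the wrong place. We therefore allow a *reader*: an algorithm that inspects parameters one at a time, choosing from the values seen so far which one to inspect next and when to stop. It may know $D$, use private randomness, and compute without limit. Czumaj and Sohler (2025) study query access to weights in worst-case property testing.

Let $J$ now be the random set of inspected parameters. Let $\mathcal I_n(\mathcal R)$ be the KL divergence of the transcript of a reader $\mathcal R$ under the posterior from its transcript under the prior. Our main result is that the path fraction still controls this divergence, with logarithmic corrections that cannot be removed.

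**Proposition 3.** *Under Assumptions 1 and 3, for every $\varepsilon\in(0,1]$ and every reader with $\mathbb E\,\pi(J)\le\varepsilon$,*

$$\mathcal I_n(\mathcal R)\le C\,\varepsilon\log^C(2/\varepsilon)+C/n .$$

*If Assumption 2 also holds, then for Lebesgue almost every $y$ and every $\varepsilon\in[1/n,1]$, some reader with $\mathbb E\,\pi(J)\le\varepsilon$ has*

$$\mathcal I_n(\mathcal R)\ge c\,\varepsilon\log^L(2/\varepsilon).$$

The second reader is described in Appendix A. Optimising the path fraction under a budget gives the number of weights one must see.

**Corollary 2.** *Let Assumptions 1–3 hold, with $\sigma_b=0$ and $L\ge2$. For $2(d+L)n\le N\le n^2$, put $\eta=(N/n^2)^{\lfloor L/2\rfloor}$. For almost every $y$, the supremum over readers inspecting at most $N$ weights satisfies*

$$c\,(\eta+1/n)\ \le\ \sup_{\mathcal R}\mathcal I_n(\mathcal R)\ \le\ C\big(\eta\log^C(2/\eta)+1/n\big).$$

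*The upper bound holds for every $y$.*

By Pinsker's inequality, the $O(1)$ fixed weights of Hron et al. (2020) can thus be replaced in these networks by $o(n^2)$ adaptively chosen ones, with convergence in total variation. The order $n^2$ is optimal.

Our proof follows Schramm and Steif (2010) in bounding a conditional expectation given the transcript. Their bound uses the largest probability of reading a single variable, and the Fourier bounds of Tal (2020) and Sherstov et al. (2021) use the total number of reads. Neither quantity captures Proposition 3, in which a reader may inspect nearly the whole network. We use instead the probabilities of reading entire paths (Lemma 5). We also use that tree-shaped terms dominate an orthogonal expansion, a phenomenon familiar from message passing (e.g., Jones and Pesenti, 2024).

## 5. Conclusion

We identified which parameter marginals of a wide fully connected BNN revert to the prior. For smooth odd nonlinearities, the divergence is governed by the fraction of complete paths observed, up to constants for fixed sets and up to logarithms for adaptive readers. We have not determined the exact power of the logarithm, which is at least $L$. Growing datasets, and the convolutional and attention layers treated by Hron et al. (2020), are outside our results.

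## A. A reader that gains from adaptivity

The following reader works down from the output. In each layer it keeps the neurons with unusually strong connections to those already kept.

**Example 1.** Fix $\delta\in(0,1/4]$, and let $t>0$ be the upper $\delta$-quantile of $\mathcal N(0,1)$. Let $U_{L+1}$ consist of the output neuron. For $l=L,\dots,0$, read all weights with head in $U_{l+1}$, and set

$$\xi^l_j=|U_{l+1}|^{-1/2}\sum_{i\in U_{l+1}}W^{l+1}_{ij},\qquad U_l=\{j:\xi_j^l>t\},$$

with $\xi^l=0$ if $U_{l+1}$ is empty. The test statistic is $T=\xi^0_1$.

Given the weights in layers above $l+1$, and given that $U_{l+1}$ is non-empty, the $\xi_j^l$ are independent standard normals. Hence $\mathbb ET=0$ and $\|T\|_2\le1$. No bias is read, and an input path is read only if each of its hidden neurons is kept. Thus $\mathbb E\,\pi(J)\le d\delta^L$.

Take a path $p$ from the first input through neurons $i_1,\dots,i_{L+1}$. Put $X_l=|U_l|^{-1/2}$ if $i_l\in U_l$, and $X_l=0$ otherwise, so that $X_{L+1}=1$. Integrating $T\,W^1_{i_11}$ over the first layer gives $X_1$.

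For $1\le l\le L$, the conditional mean of $W^{l+1}_{i_{l+1}i_l}$ given $\xi^l$ and the layers above $l+1$ is $X_{l+1}\xi^l_{i_l}$. Integrating $X_lW^{l+1}_{i_{l+1}i_l}$ over layer $l+1$ therefore gives $\beta X_{l+1}$, where for $\xi\sim\mathcal N(0,1)$,

$$\beta=\mathbb E[\xi\,\mathbb 1\{\xi>t\}]\cdot\mathbb E\big[(1+\mathrm{Bin}(n-1,\delta))^{-1/2}\big].$$

Iterating, and applying Jensen's inequality to $\beta$, we obtain

$$\mathbb E\Big[T\prod_{e\in p}\theta_e\Big]=\beta^L,\qquad \beta\ge\frac{t\delta}{\sqrt{1+n\delta}}.\tag{3}$$

## B. Proofs

Let $q\ge2$. If the $W_j$ are independent standard normals, independent of the $Y_j$, then conditioning and Minkowski's inequality give

$$\Big\|n^{-1/2}\sum_jW_jY_j\Big\|_q\le\sqrt q\,\Big(n^{-1}\sum_j\|Y_j\|_q^2\Big)^{1/2}.\tag{4}$$

By induction, $\|g_u(x)\|_q\le q^C$ for every hidden neuron $u$ and $x\in\mathcal X$.

### B.1. Proving the limit formula

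For a fixed set $J$, take $r$ copies of $\theta$ that agree on $J$ and are independent elsewhere. Given the layers below $l$ in all copies, the vectors $(f_u^{(s)}(\mathcal X))_{s\le r}$ are independent across the neurons $u$ of layer $l$. Each is centred Gaussian with some covariance $\hat\Sigma_u$. Let $\Sigma_u$ have diagonal blocks $K^l$ and off-diagonal blocks $Q_u$.

**Lemma 1.** *For fixed $r$ and $q$, $\max_{J,u}\|\hat\Sigma_u-\Sigma_u\|_q\to0$ under Assumption 1. If Assumption 3 also holds, it is $O(n^{-1/2})$.*

*Proof.* The two matrices agree in layer 1. In a higher layer, each entry of $\hat\Sigma_u$ is a constant plus

$$\frac{\sigma_w^2}{n}\sum_{v\in V}\phi(f_v^{(s)}(x))\,\phi(f_v^{(s')}(x')),$$

for a deterministic subset $V$ of the preceding layer. The summands have bounded moments and are conditionally independent. By the Marcinkiewicz–Zygmund inequality, replacing them by their conditional means costs $O(n^{-1/2})$ in $L^q$.

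These means have the form $\Psi(\hat\Sigma_v)$, where $\Psi(\Sigma)=\mathbb E\,\phi(z_a)\phi(z_b)$ for $z\sim\mathcal N(0,\Sigma)$. By (1), the entry of $\Sigma_u$ is the same expression with $\Psi(\Sigma_v)$. The function $\Psi$ is continuous with linear growth, and the $\Sigma_v$ lie in a compact set. The first claim follows by induction and uniform integrability.

For the second claim, the derivative of $\Sigma\mapsto\mathbb E\,h(z)$ in a direction $H$ is $\frac12\mathbb E\operatorname{Tr}(H\nabla^2h(z))$. Hence $|\Psi(\Sigma)-\Psi(\Sigma')|\le C(1+|\Sigma|+|\Sigma'|)\,|\Sigma-\Sigma'|$, and Hölder's inequality propagates the rate. ∎

In particular $Z_n\to Z$, so $0\le\rho\le M$ for a constant $M\ge1$. On a σ-algebra $\mathcal F$, the posterior has density $\rho_{\mathcal F}=\mathbb E[\rho\mid\mathcal F]$. We write $\rho_J$ when $\mathcal F=\sigma(\theta^J)$. On $[0,M]$ we have $(z-1)^2/2M\le z\log z-z+1\le(z-1)^2$, so

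$$c\,\|\rho_{\mathcal F}-1\|_2^2\ \le\ \mathbb E[\rho_{\mathcal F}\log\rho_{\mathcal F}]\ \le\ \|\rho_{\mathcal F}-1\|_2^2.\tag{5}$$

*Proof of Proposition 1.* We have $\mathbb E\rho_J^r=Z_n^{-r}\,\mathbb E\prod_{s\le r}\ell(f^{(s)}(\mathcal X))$. At the output, $\Sigma_u$ is the covariance of $(G+G'_s)_{s\le r}$, with independent $G\sim\mathcal N(0,K_J)$ and $G'_s\sim\mathcal N(0,K-K_J)$. Lemma 1 thus gives $\mathbb E\rho_J^r-\mathbb E\rho_\star^r\to0$ uniformly in $J$, where $\rho_\star=\mathbb E[\ell(G+G')\mid G]/Z$. Both densities lie in a fixed bounded interval. Approximating $z\log z$ uniformly by polynomials on that interval completes the proof. ∎

*Proof of Corollary 1.* First, $\mathcal I_\star(Q)\to0$ as $Q\to0$. Indeed, for an independent copy $\tilde G$ of $G$,

$$Z\,\mathbb E|\rho_\star-1|\le\mathbb E|\ell(G+G')-\ell(\tilde G+G')|\to0 .$$

Conversely, for the Gaussian likelihood, (2) gives $\mathcal I_\star(K_J)\ge\frac14\operatorname{Tr}B^2\ge c(\operatorname{Tr}K_J)^2$. It remains to compare $\operatorname{Tr}K_J$ with $\pi$ and $\pi^{\rm top}$.

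If $\phi$ is odd, then $\psi$ in (1) is centred, and

$$\big(\mathbb E\phi'(F^l(x))\big)^2Q_u(x,x)\ \le\ M_u(x,x)\ \le\ \mathrm{Lip}(\phi)^2\,Q_u(x,x).$$

The left inequality is Cauchy–Schwarz applied to $\mathbb E[\psi(x)G(x)]=Q_u(x,x)\,\mathbb E\phi'(F^l(x))$. Unrolling (1) gives $\operatorname{Tr}K_J\le C\pi(J)$, and also

$$K_J(x,x)\ge\sum_{p\subseteq J}n^{-\omega(p)}t_p(x)^2,\qquad t_p(x)=\sigma_w^{\omega(p)}s_p(x)\prod_l\mathbb E\phi'(F^l(x)).\tag{6}$$

The product runs over the hidden layers visited by $p$. Here $s_p(x)=\sigma_wx_k/\sqrt d$ for a path from input $k$, and $s_p(x)=\sigma_b$ for a path from a bias. We set $t_p(x)=0$ when $s_p(x)=0$. There are finitely many distinct vectors $t_p\in\mathbb R^m$, and under Assumption 2 none is zero. This proves (i).

For (ii), each neuron $v$ in layer $L$ has $(\mathbb E\phi(F^L(x)))^2\le M_v(x,x)\le C$. Substituting this into (1) at the output gives both directions. ∎

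### B.2. Decomposing the posterior density along paths

From here on, Assumptions 1 and 3 hold. For a multiset $S$ of parameters, let $\partial_S$ be the mixed derivative, and let $\tau(S)$ count the elements whose tail is a hidden neuron. Call a hidden neuron *loose* if it is the head of some element of $S$ and the tail of none. Let $\nu(S)$ be $\tau(S)$ plus the number of loose neurons. Clearly $\nu(S)\ge\omega(S)$.

**Lemma 2.** *If $|S|=r\ge1$ and $q\ge2$, then $\|\partial_S\rho\|_q\le(qr)^{Cr}n^{-\nu(S)/2}$, with $C$ independent of $q$ and $r$.*

*Proof.* Define $\nu_l$ like $\nu$, but count only loose neurons in layers below $l$. For $u$ in layer $l$, the derivatives $\partial_Sf_u$ and $\partial_Sg_u$ vanish unless $S$ lies in layers at most $l$ and all its layer-$l$ elements have head $u$. We show by induction on $l$ that, at every $x\in\mathcal X$,

$$\|\partial_Sf_u\|_q,\ \|\partial_Sg_u\|_q\ \le\ (qr)^{C_lr}\,n^{-\nu_l(S)/2}.\tag{7}$$

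The bound on $f_u$ is immediate for $l=1$. To pass from $f_u$ to $g_u$, use Faà di Bruno's formula

$$\partial_Sg_u=\sum_{\{S_1,\dots,S_k\}}\phi^{(k)}(f_u)\prod_{j\le k}\partial_{S_j}f_u,\tag{8}$$

a sum over at most $r^r$ partitions of $S$. A neuron loose in $S$ is loose in some block, so $\sum_j\nu_l(S_j)\ge\nu_l(S)$. Hölder's inequality, with exponent $qr$ for each factor, gives (7) for $g_u$ with a larger $C_l$.

Now let $u$ lie in layer $l+1$. If $S$ has two elements in that layer, then $\partial_Sf_u=0$. If $S$ contains $b_u$, the derivative vanishes unless $S=\{b_u\}$, when it is constant. Two cases remain.

* *$S$ consists of $W_{uv}$ and a multiset $S'$ in lower layers.* Then $\partial_Sf_u=\sigma_wn^{-1/2}\partial_{S'}g_v$. If this is non-zero, the only possible head in layer $l$ is $v$, which is not loose in $S$. So $\nu_{l+1}(S)=\nu_l(S')+1$, as required.
* *$S$ has no element in layer $l+1$.* Apply (4) with $Y_v=\partial_Sg_v$. If $S$ has no element in layer $l$ either, then $\nu_{l+1}(S)=\nu_l(S)$. Otherwise at most one $Y_v$ is non-zero, which gains a factor $n^{-1/2}$. When one is, $\nu_{l+1}(S)=\nu_l(S)+1$.

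This proves (7). The multivariate form of (8) for $\ell(f(\mathcal X))$ has at most $m^r$ times as many terms, and $\nu_{L+1}=\nu$. ∎

Expand $\rho=\sum_\alpha\hat\rho(\alpha)H_\alpha$ in orthonormal Hermite polynomials. The *in-degree* of a neuron in $\alpha$ is the sum of $\alpha_e$ over parameters with that head. Its *out-degree* is the sum over parameters with that tail. Call $\alpha$ *regular* if

1. the in-degree and out-degree of every hidden neuron have the same parity;
2. every hidden neuron has out-degree at most one;
3. the output neuron has positive in-degree.

**Lemma 3.** *The sum of $\hat\rho(\alpha)^2$ over all non-regular $\alpha\ne0$ is at most $C/n$.*

*Proof.* Since $\phi$ is odd, $\rho$ is unchanged when we negate every parameter whose head or tail is a given hidden neuron. So $\hat\rho(\alpha)=0$ if condition 1 fails.

For condition 2, let $o_v(\alpha)$ be the out-degree of a hidden neuron $v$. Then

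$$\sum_\alpha o_v(\alpha)\big(o_v(\alpha)-1\big)\hat\rho(\alpha)^2=\sum_{e,e'\text{ with tail }v}\|\partial_e\partial_{e'}\rho\|_2^2 .$$

If $v$ is in layer $L$, there is one term, with $\nu=2$. Otherwise there are $n$ terms with $\nu=3$ and fewer than $n^2$ with $\nu=4$. By Lemma 2 the sum is at most $C/n^2$. There are $Ln$ choices of $v$.

The non-zero indices violating condition 3 contribute $Z_n^{-2}\operatorname{Var}\Psi(\hat K)$. Here $\hat K$ is the covariance of $f(\mathcal X)$ given the hidden layers, and $\Psi(\Sigma)=\mathbb E\,\ell(z)$ for $z\sim\mathcal N(0,\Sigma)$. This $\Psi$ is Lipschitz because $\nabla^2\ell$ is bounded. Lemma 1 bounds the variance by $C/n$. ∎

Fix an ordering of the parameters. Given $\alpha$, start at the output, select the first incoming parameter with $\alpha_e>0$, move to its tail, and repeat. Stop on selecting a bias or a first-layer weight. For regular $\alpha$ this descent cannot get stuck: each hidden neuron reached has out-degree one, and hence odd in-degree. It therefore produces a path.

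Let $h_p$ be the part of the expansion of $\rho$ on all indices whose descent produces $p$. The $h_p$ are orthogonal, and Lemma 3 gives

$$\Big\|\rho-1-\sum_ph_p\Big\|_2^2\le C/n.\tag{9}$$

Let $\mathbb E_S$ integrate out the parameters in a set $S$, and put $\Delta_e=1-\mathbb E_e$ and $\Delta_S=\prod_{e\in S}\Delta_e$. Let $B(p)$ be the set of parameters that share a head with an element of $p$ and precede it. The descent produces $p$ exactly when $\alpha$ is positive on $p$ and zero on $B(p)$. Hence $h_p=\mathbb E_{B(p)}\Delta_p\rho$.

The Gaussian $L^q$ Poincaré inequality (Pisier, 1986) states that $\|\Delta_eh\|_q\le2\sqrt q\,\|\partial_eh\|_q$. Apply it in each coordinate, and use Lemma 2 with $qr\le q^r$. For every set $R$ of parameters, this yields

$$\|\Delta_Rh_p\|_q^2\le\|\Delta_{R\cup p}\,\rho\|_q^2\le q^{C(|R|^2+1)}\,n^{-\omega(R\cup p)}.\tag{10}$$

For the lower bounds, write $\hat\rho(p)=\mathbb E[\rho\prod_{e\in p}\theta_e]=\mathbb E\,\partial_p\rho$. By permutation symmetry, this depends only on the input coordinate or layer of biases from which $p$ starts.

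**Lemma 4.** *Under Assumption 2, for almost every $y$, we have $|\hat\rho(p)|\ge c\,n^{-\omega(p)/2}$ for every path $p$, and $|\mathbb E\,\partial_e^2\rho|\ge c/n$ for every readout weight $e$.*

*Proof.* Let $p_l$ be the part of $p$ in layers at most $l$, so that $\nu_l(p_l)=\tau(p_l)$. If $p_l$ is split into several blocks, any block without the layer-$l$ element has a loose neuron below layer $l$. By (7), the corresponding terms of (8) are $O(n^{-(\tau(p_l)+1)/2})$ in $L^2$. Keeping only the one-block term in each layer, and using $\tau(p)=\omega(p)$, we get

$$n^{\omega(p)/2}\hat\rho(p)=\frac{\sigma_w^{\omega(p)}}{Z_n}\sum_{a\le m}s_p(x_a)\,\mathbb E\Big[\partial_a\ell(f(\mathcal X))\prod_u\phi'(f_u(x_a))\Big]+O(n^{-1/2}),$$

where $u$ runs over the hidden neurons of $p$.

These neurons and the output lie in distinct layers. Each is Gaussian given the layers below it, with a covariance that converges to a constant by Lemma 1. They therefore converge jointly to *independent* vectors $F^l$.

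The function $\mu\mapsto\mathbb E\,\ell(F^{L+1}+\mu)$ is proportional to $\exp(-\frac12(y-\mu)^\top A^{-1}(y-\mu))$. Differentiating at zero gives

$$\mathbb E\nabla\ell(F^{L+1})=ZA^{-1}y,\qquad \mathbb E\nabla^2\ell(F^{L+1})=Z(A^{-1}yy^\top A^{-1}-A^{-1}).$$

Thus $n^{\omega(p)/2}\hat\rho(p)\to t_p^\top A^{-1}y$, with $t_p\neq0$ as in (6).

If $e$ is the readout weight with tail $v$, then $n\,\partial_e^2\rho=\sigma_w^2Z_n^{-1}g_v(\mathcal X)^\top\nabla^2\ell\,g_v(\mathcal X)$. By the same independence and uniform integrability, its mean converges to

$$\sigma_w^2\operatorname{Tr}\Big(\mathbb E\big[\phi(F^L)\phi(F^L)^\top\big]\,(A^{-1}yy^\top A^{-1}-A^{-1})\Big).$$

All these limits are non-zero polynomials in $y$, and there are finitely many of them. Their zero sets are Lebesgue null. ∎

*Proof of Proposition 2.* We have $\mathbb E[h_p\mid\theta^J]=0$ unless $p\subseteq J$. By (9), orthogonality, and (10) with $q=2$ and $R=\emptyset$,

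$$\|\rho_J-1\|_2^2\le2\sum_{p\subseteq J}\|h_p\|_2^2+C/n\le C(\pi(J)+1/n).$$

Conversely, Bessel's inequality and Lemma 4 give $\|\rho_J-1\|_2^2\ge\sum_{p\subseteq J}\hat\rho(p)^2\ge c\pi(J)$. For the readout weights, the $n$ orthonormal functions $(\theta_e^2-1)/\sqrt2$ give the lower bound $\frac n2(\mathbb E\partial_e^2\rho)^2\ge c/n$. All claims now follow from (5). ∎

### B.3. Controlling adaptive readers

When $J$ is random, $\mathbb E[h_p\mid\mathcal F]$ still vanishes unless $p\subseteq J$. However, these conditional expectations need no longer be orthogonal. The next lemma replaces orthogonality.

**Lemma 5.** *Let $q>2$ and $\Lambda\ge q$, and put $w(s,r)=\Lambda^{s(2r+3)-r^2}$. Let $h=\sum_Sh_S$ be a sum over sets of parameters, where $h_S\in L^q$ and $\mathbb E_eh_S=0$ for all $e\in S$. If a reader has transcript $\mathcal F$ and inspects the set $J$, then*

$$\|\mathbb E[h\mid\mathcal F]\|_2^2\le\sum_{S,R}w(|S|,|R|)\,\Pr(S\subseteq J)^{1-2/q}\,\|\Delta_Rh_S\|_q^2 .$$

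*Proof.* We first show that if $\mathbb E_eY=0$ and $0<\kappa\le1$, then

$$\|X+Y\|_q^2\le\|X\|_q^2+\kappa\|\Delta_eX\|_q^2+\frac{q^2}{\kappa}\|Y\|_q^2.\tag{11}$$

Let $\Gamma(X)=\|X\|_q^2$. Differentiation and Hölder's inequality give $0\le\Gamma''(X)[Y,Y]\le2(q-1)\|Y\|_q^2$ for $X\ne0$ (cf. Pinelis, 1994). So $\Gamma'$ is $2(q-1)$-Lipschitz, and

$$\Gamma(X+Y)\le\Gamma(X)+\Gamma'(X)[Y]+(q-1)\|Y\|_q^2 .$$

Explicitly, $\Gamma'(X)[Y]=2\|X\|_q^{2-q}\,\mathbb E[|X|^{q-2}XY]$, with $\Gamma'(0)=0$. Hence $\Gamma'(\mathbb E_eX)[Y]=0$, and

$$\Gamma'(X)[Y]\le2(q-1)\|\Delta_eX\|_q\|Y\|_q\le\kappa\|\Delta_eX\|_q^2+\frac{(q-1)^2}{\kappa}\|Y\|_q^2 .$$

This proves (11).

Put $\gamma=1-2/q$. Since $z^\gamma$ is concave, we may condition on the private randomness and assume the reader is deterministic. Let $J_t$ and $\mathcal F_t$ be its inspected set and transcript after $t$ steps, held constant once it stops. Given $\mathcal F_t$, the unread parameters are independent standard normals. Let $\|\cdot\|_{q,t}$ be the $L^q$ norm over them, with the read parameters fixed.

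For $S$ disjoint from $J_t$, define

$$h_{t,S}=\sum_{S':\,S'\setminus J_t=S}h_{S'},\qquad \lambda_t(S)=\Pr(S\subseteq J\mid\mathcal F_t).$$

We claim that

$$\Phi_t=\sum_{S,R\subseteq J_t^c}w(|S|,|R|)\,\lambda_t(S)^\gamma\,\|\Delta_Rh_{t,S}\|_{q,t}^2$$

is a supermartingale.

Condition on $\mathcal F_t$, and let $e$ be the next parameter read. Fix $S,R$ disjoint from $J_t\cup\{e\}$, of sizes $s$ and $r$. Then $\Delta_Rh_{t+1,S}=X+Y$, where

$$X=\Delta_Rh_{t,S},\qquad Y=\Delta_Rh_{t,S\cup\{e\}},\qquad\mathbb E_eY=0.$$

Hölder's inequality with exponents $1/\gamma$ and $q/2$ gives

$$\mathbb E\big[\lambda_{t+1}(S)^\gamma\|X+Y\|_{q,t+1}^2\mid\mathcal F_t\big]\le\lambda_t(S)^\gamma\|X+Y\|_{q,t}^2 .$$

Apply (11) with $\kappa=\Lambda^{-2r-1}$. The weights satisfy

$$\kappa\,w(s,r)\le w(s,r+1),\qquad (q^2/\kappa)\,w(s,r)\le w(s+1,r).$$

Moreover $\lambda_t(S)=\lambda_t(S\cup\{e\})$, because $e$ is certain to be read. The conditional mean of the $(S,R)$ term of $\Phi_{t+1}$ is therefore at most the sum of the terms $(S,R)$, $(S,R\cup\{e\})$ and $(S\cup\{e\},R)$ of $\Phi_t$. Different pairs $(S,R)$ use different terms, which proves the claim.

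The right side of the lemma is $\Phi_0$. Once the reader has stopped, each $h_{t,S}$ with $S\neq\emptyset$ has conditional mean zero. At that time

$$\mathbb E[h\mid\mathcal F]^2=\mathbb E[h_{t,\emptyset}\mid\mathcal F]^2\le\|h_{t,\emptyset}\|_{q,t}^2\le\Phi_t .$$

Taking expectations finishes the proof. ∎

*Proof of Proposition 3.* For the upper bound, we first sum (10) over $R$. For any set $S$,

$$\sum_en^{-(\omega(S\cup\{e\})-\omega(S))}\le(2|S|+d+L+2)^2 .$$

Indeed, a parameter is determined by its head and tail. Each is one of at most $2|S|$ hidden neurons already touched, one of at most $Ln$ new hidden neurons carrying a factor $1/n$, or one of $d+2$ other options (an input, the output, or no tail).

Adding the elements of $R$ one at a time, we find a constant $C_0\ge1$ with

$$\sum_{|R|=r}\|\Delta_Rh_p\|_q^2\le q^{C_0(r^2+1)}n^{-\omega(p)}.$$

Apply Lemma 5 to $h=\sum_ph_p$ with $\Lambda=q^{2C_0}$. Since $|p|\le L+1$,

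$$\sum_Rw(|p|,|R|)\|\Delta_Rh_p\|_q^2\le n^{-\omega(p)}\sum_{r\ge0}\Lambda^{(L+1)(2r+3)+(1-r^2)/2}\le q^Cn^{-\omega(p)} .$$

We have $\sum_pn^{-\omega(p)}\le d+L+1$, so Jensen's inequality gives

$$\|\mathbb E[h\mid\mathcal F]\|_2^2\le q^C\sum_pn^{-\omega(p)}\Pr(p\subseteq J)^{1-2/q}\le Cq^C\varepsilon^{1-2/q}.$$

Choose $q=3+\log(1/\varepsilon)$, so that $\varepsilon^{-2/q}\le\exp(2)$. Together with (9) and (5), this is the upper bound.

For the lower bound, use Example 1 with $\delta=\frac14(\varepsilon/d)^{1/L}$. Then $\mathbb E\,\pi(J)\le\varepsilon$, $n\delta\ge1/(4d)$, and $t^2\ge c\log(2/\varepsilon)$.

The statistic $T$ involves no biases, and is a linear form in the weights leaving the first input. Every index in its Hermite expansion therefore vanishes on the biases and has total degree one in the first layer. A regular index of this kind is a single path from the first input. To see this, note that conditions 1 and 2 make each out-degree equal to the parity of the in-degree, and proceed up the layers.

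By Lemmas 3 and 4 and equation (3),

$$|\mathbb E[\rho T]|\ge n^L\cdot c\,n^{-L/2}\beta^L-Cn^{-1/2}\ge c\,(t^2\delta)^{L/2}-Cn^{-1/2}.$$

The first term is at least $c\,(\varepsilon\log^L(2/\varepsilon))^{1/2}$. For large $n$ it exceeds twice the second, uniformly over $\varepsilon\in[1/n,1]$. Finally, $T$ is centred and $\mathcal F$-measurable with $\|T\|_2\le1$, so $\|\rho_{\mathcal F}-1\|_2\ge|\mathbb E[\rho T]|$. Now apply (5). ∎

*Proof of Corollary 2.* We use the standard extremal count of paths in a graph with a given number of edges (cf. Alon, 1981). A uniformly random path uses independent uniform entries of $W^2,W^4,\dots,W^{2\lfloor L/2\rfloor}$. So $|J|\le N$ implies $\pi(J)\le d\eta$. The upper bound follows from Proposition 3 if $d\eta\le1$, and from $\rho\le M$ otherwise.

For the lower bound, let $k=\lfloor N/(2Ln)\rfloor\ge1$. Keep $k$ neurons in each even-numbered hidden layer, and all units in the other layers. Let $J$ contain every weight joining two kept units. Then $|J|\le(d+1)n+(L-1)kn\le N$ and $\pi(J)=d(k/n)^{\lfloor L/2\rfloor}\ge c\eta$. Apply Proposition 2 to this set and to the readout weights, and take the larger of the two bounds. ∎
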